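# On the Optimal Error of Differentially Private Laplacian Eigenmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the top-$k$ eigenspace of the Laplacian $L$ of a weighted $n$-vertex graph can be released under edge differential privacy. Arora and Upadhyay bound the spectral norm of the residual $(I-P)L$ of a private rank-$k$ projection $P$ by $1+\varepsilon$ times the optimum, plus $\widetilde O(\sqrt n)$. We show that an additive $\Omega(\sqrt n)$ is necessary, even if $1+\varepsilon$ is relaxed to $o(\sqrt n)$.

We then find the optimal additive error in every Schatten $q$-norm, up to logarithmic factors. For a fixed ratio above one, $k\le n/4$, and small constant privacy parameters, it is $k^{1/q}$ for $q<2$ and $\sqrt n\,\min\{k,n^{(q-2)/(2q-2)}\}^{1/q}$ for $q>2$. The Frobenius norm has a sharp threshold: the error is $\sqrt n$ for ratios below $\sqrt2$ and $\sqrt k$ for ratios above it. The matching algorithm is purely private but not efficient. Polynomial time suffices in the spectral norm, and in every norm when $k$ is polylogarithmic.

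## 1 Introduction

A few eigenvectors of the Laplacian often serve as a summary of a network. When the edges record sensitive relationships, even this summary can expose individuals. We consider edge-level privacy, in which the vertices are public and neighboring graphs differ by at most one in the weight of one edge.

Arora and Upadhyay [1] introduced private spectral sparsification and applied it to what they call the *Laplacian eigenmap*, the span of the top $k$ eigenvectors. Their Theorem 6 asserts that an $(\alpha,\beta)$-differentially private rank-$k$ projection $P$ can satisfy

$$\|(I-P)L\|\le(1+\varepsilon)\|L-L_k\|+\widetilde O\big(\sqrt n/(\alpha\varepsilon)\big) \tag{1}$$

in the spectral norm, where $L_k$ is a best rank-$k$ approximation. They state this for neighborhood graphs, but their algorithm accepts any weighted graph, and we work with that class.

For cuts, a multiplicative slack is now known to be very powerful. It lowers the additive error from $\widetilde\Theta(n^{3/2})$ to nearly linear [8, 9, 14], which saves a factor of about $\sqrt n$. We ask whether the slack in (1) can likewise remove its $\sqrt n$. The answer depends on the norm. The following results assume $k\le n/4$, $\alpha\le1$, and $\beta\le c\alpha$ for a small constant $c$.

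1. **The bound (1) is optimal in $n$, up to logarithms.** The additive error is $\Omega(\sqrt n/\alpha)$ for every ratio $o(\sqrt n)$, already for $k=1$.

2. **The Frobenius norm has a threshold at ratio $\sqrt2$.** For fixed ratios in $(1,\sqrt2)$, the optimal error is $\widetilde\Theta(\sqrt n/\alpha)$, whatever $k$ is. For fixed ratios above $\sqrt2$, it is $\widetilde\Theta(\sqrt k/\alpha)$.

3. **We give matching bounds for all other Schatten norms**, at every fixed ratio above one. For $q<2$, the polynomial dependence on $n$ disappears. For $q>2$, the error grows with $k$ until $k=n^{(q-2)/(2q-2)}$ and then stops.

The upper bounds are information-theoretic in general. Section 5 gives the cases in which we attain them efficiently.

The closest earlier work concerns general matrices. Adding noise gives spectral error $\widetilde O(\sqrt n)$ [7]. In the Frobenius norm, the worst-case error is $\widetilde\Theta(\sqrt{nk})$ [11, 17], with improvements for incoherent inputs [11, 12]. Our result saves a factor of $\sqrt k$ on every Laplacian, with no assumption on coherence or spectral gaps.

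For graphs, Fan et al. [10] use hidden stars to show that releasing the whole Laplacian with purely additive spectral error costs $\Omega(\sqrt n)$. Our hard instances build on that idea and on reconstruction attacks [5, 11]. Their theorem does not cover algorithms that release only a subspace or are allowed a multiplicative error.

## 2 Preliminaries and Notations

**Definition 1** (Laplacian). A graph $\mathcal G$ on $V=[n]$ is a vector $w\ge0$ of weights indexed by pairs of vertices. For $e=\{u,v\}$, let $b_e=\delta_u-\delta_v$, where $\delta_u$ is a standard basis vector. The Laplacian is $L=\sum_e w_eb_eb_e^\top$, and $d_v=L_{vv}$ is the degree of $v$.

**Notations.** The Schatten norm $\|X\|_q$ is the $\ell_q$ norm of the singular values of $X$. We write $\|X\|=\|X\|_\infty$ and $\|X\|_F=\|X\|_2$. For vectors, $\|x\|$ is the Euclidean norm, and $|x|_1,|x|_\infty$ are the $\ell_1$ and $\ell_\infty$ norms.

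The $i$-th largest eigenvalue of $X$ is $\lambda_i(X)$, taken to be zero beyond the dimension. We put $\lambda_i=\lambda_i(L)$ and $\mathsf{OPT}=\|L-L_k\|_q$, which is the $\ell_q$ norm of $(\lambda_i)_{i>k}$. All projections are orthogonal, $X+s$ means $X+sI$, and $\ell=\lceil\log_2n\rceil$. Throughout, $n$ is sufficiently large.

## 3 Differentially Private Laplacian Eigenmaps

**Definition 2** ($(\eta,\xi)$-accurate eigenmap). Fix $n,k,q$. An algorithm is $(\eta,\xi)$-accurate if, on every $n$-vertex graph, it outputs a rank-$k$ projection $P$ that with probability at least $1/2$ satisfies
$$\|(I-P)L\|_q\le\eta\,\mathsf{OPT}+\xi .$$

The usual reconstruction argument does not settle this problem. It hides data in $k$ arbitrary rows of a rank-$k$ matrix, so that $\mathsf{OPT}=0$ and the ratio $\eta$ is irrelevant. A Laplacian of rank $k$ has at most $2k$ non-isolated vertices. Hiding data on more vertices makes $\mathsf{OPT}$ positive, and the multiplicative term may then absorb the error.

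It is also important to distinguish the residual $QL$, where $Q=I-P$, from the compression $QLQ$. The argument for (1) in the supplement of [1] estimates only the compression. The statement (1) still holds by noise addition [7], and we use no result of [1] in our proofs. The polynomial dependence on $n$ comes from the other block, $QLP$.

### 3.1 A High-level Overview of Our Bounds

**Hiding edges at hubs.** Join $h\le k$ hubs to random sets of $\Theta(n)$ leaves. The hubs create large eigenvalues, so $P$ must nearly contain their coordinates. To reduce the residual on a hub's column, $P$ must tilt toward that hub's neighbors, and this reveals them.

For $q\ge2$, privacy therefore forces a residual of order $\sqrt n\,h^{1/q}$, while $\mathsf{OPT}\le hn^{1/q}$. The two meet at $h=n^{(q-2)/(2q-2)}$. For $q=2$ and $h=1$, the hub column and the leaf columns each contribute about $\mathsf{OPT}^2$ to the squared residual. This gives the ratio $\sqrt2$.

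**Ignoring light vertices.** Our algorithm supports $P$ on the set $S$ of vertices whose degree exceeds a polylogarithmic threshold. If $S$ is much larger than $k$, then $\mathsf{OPT}$ is large too. For $q\le2$, the slack can then pay for a polylogarithmic error at each vertex of $S$.

**Correcting the eigenspace.** Write $M(x)=\sum_ex_ea_ea_e^\top$, where $a_e$ is $b_e$ restricted to $S$. Thus $M:=M(w)=L_{SS}$. We first estimate the square root of $M$ and fix a tentative bottom eigenspace. We then measure $M$ again, in a norm adapted to that subspace. Recomputing the eigenspace would lose the benefit of this measurement, so we instead move the old subspace by the ratio of the two square roots.

Both measurements use a routine REFINE (Lemma 6). It estimates $w$ in any public seminorm that is compatible with random sampling.

**Algorithm 1** PRIVATE-EIGENMAP$(\mathcal G,k,\varepsilon,\alpha)$

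---

**Input:** A graph with weights $w$, a rank $k$, accuracy $\varepsilon\le1/2$, privacy $\alpha\le1$.
**Output:** A rank-$k$ projection $P$.

1. **Set** $\nu=20\ell/\alpha$, $u=216\ell^3/\alpha$, $\sigma=C_0u\ell^3$, $\tau=\ell^2\sigma/\varepsilon^2$ and $\theta=\tau/\varepsilon^2$, where $C_0$ is an absolute constant.
2. **Split.** Add independent $\mathrm{Lap}(6/\alpha)$ noise to the degrees. Let $S$ contain the vertices of noisy degree at least $3\theta/2$. If $|S|\le k$, output a projection onto $k$ coordinates that include $S$, and stop.
3. **Enclose.** Add independent $\mathrm{Lap}(3/\alpha)$ noise to all weights and raise negative values to zero, obtaining $\widetilde w$. Let $\mathcal K=\{x\ge0:|x-\widetilde w|_\infty\le\nu\}$.
4. **Shrink.** For $s=2^{2\ell-1}\sigma,\dots,2\sigma,\sigma$, run REFINE with the seminorm (4) of Appendix B.1. Keep only the points of $\mathcal K$ within distance $5\ell$ of its output in that seminorm.
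5. **Measure.** Pick $y\in\mathcal K$ and let $B=\sqrt{M(y)+\tau}$. Let $Q_0$ project onto the bottom $|S|-k$ eigenvectors of $B$. Run REFINE with the seminorm (5) to get $\widehat w$, and let $\widehat B=\sqrt{M(\widehat w)+\tau}$.
6. **Output** the projection onto the orthogonal complement, within $\mathbb R^S$, of the range of $\widehat B^{-1}BQ_0$.

---

### 3.2 Main Result

For $q\ge2$, let $k_*=n^{(q-2)/(2q-2)}$, with $k_*=\sqrt n$ when $q=\infty$. Define

$$\Phi=\begin{cases}k^{1/q}&\text{if } q<2,\text{ or if } q=2\text{ and }\eta>\sqrt2,\\[2pt] \sqrt n\,\min\{k,k_*\}^{1/q}&\text{if } q>2,\text{ or if } q=2\text{ and }\eta<\sqrt2.\end{cases}$$

**Theorem 3** (Optimal error). *Fix $q\in[1,\infty]$ and $\eta>1$ with $(q,\eta)\ne(2,\sqrt2)$. There is $c=c(q,\eta)>0$ such that the following hold for all $n\ge1/c$, $1\le k\le n/4$ and $0<\alpha\le1$.*

1. *If $\beta\le c\alpha$, every $(\alpha,\beta)$-differentially private, $(\eta,\xi)$-accurate algorithm has $\xi\ge c\,\Phi/\alpha$.*
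2. *For a small enough constant $\varepsilon$, PRIVATE-EIGENMAP is $(\alpha,0)$-differentially private and $(\eta,\xi)$-accurate with $\xi\le\Phi\log^8n/(c\alpha)$. It fails with probability at most $1/n$.*

Part 2 is proved in Appendix B and part 1 in Appendix C.

## 4 Consequences of Theorem 3

| Norm | Fixed ratio | Optimal error | Noise addition |
|---|---|---|---|
| $1\le q<2$ | $\eta>1$ | $k^{1/q}$ | $\sqrt n\,k^{1/q}$ |
| Frobenius | $\eta>\sqrt2$ | $\sqrt k$ | $\sqrt{nk}$ |
| Frobenius | $1<\eta<\sqrt2$ | $\sqrt n$ | $\sqrt{nk}$ |
| $2<q<\infty$ | $\eta>1$ | $\sqrt n\min\{k,k_*\}^{1/q}$ | $\sqrt n\,k^{1/q}$ |
| Spectral | $\eta>1$ | $\sqrt n$ | $\sqrt n$ |

Table 1: Additive errors under the assumptions of Theorem 3, omitting $1/\alpha$ and logarithmic factors.

**Intermediate norms are harder.** For $q>2$ and $k\ge k_*$, the optimal exponent of $n$ is $\frac{q^2-2}{2q(q-1)}$. It tends to $1/2$ as $q\to2$ and as $q\to\infty$. Its maximum is $2-\sqrt2$, attained at $q=2+\sqrt2$.

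**Large ratios in the spectral norm.** The lower bound for (1) survives until the ratio itself reaches order $\sqrt n$.

**Theorem 4** (Spectral norm). *Let $q=\infty$, $1\le k\le n/4$, $\alpha\le1$ and $\beta\le\alpha/500$. For any $\eta\ge1$, possibly depending on $n$, every $(\alpha,\beta)$-differentially private, $(\eta,\xi)$-accurate algorithm satisfies $\eta+\alpha\xi=\Omega(\sqrt n)$. At $\eta=2\sqrt n$, error $\xi=O(\sqrt k\log^8n/\alpha)$ is achievable with pure privacy.*

## 5 Polynomial-Time Private Eigenmaps

Replacing Steps 3–6 by Laplace noise on $L_{SS}$ gives an efficient algorithm. The first part of the next theorem is the noise-addition baseline of Table 1.

**Theorem 5.** *Fix $q\in[1,\infty]$ and $\eta>1$, and let $1\le k\le n/4$ and $\alpha\le1$. There are polynomial-time, $(\alpha,0)$-differentially private, $(\eta,\xi)$-accurate algorithms with*

1. *$\xi=O_{q,\eta}(k^{1/q}\sqrt n\,\log^2n/\alpha)$;*
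2. *$\xi=O_{q,\eta}(k^{1/q}\sqrt k\,\log^2n/\alpha)$, if $q<2$, or if $q=2$ and $\eta>\sqrt2$.*

Up to logarithms, these bounds match Theorem 3 when $k$ is polylogarithmic, when $q=\infty$, and when $q>2$ and $k\le k_*$. In particular, for polylogarithmic $k$ the drop at $\sqrt2$ is achieved efficiently.

## 6 Discussion

The $\sqrt n$ in the eigenmap bound of [1] is necessary in the norm in which it was stated. At fixed ratios above one, it is necessary in every Schatten norm with $q>2$, and it can be removed for $q<2$. In the Frobenius norm, the ratio decides.

We have not obtained the optimal error in polynomial time for all $k$, because REFINE searches exponentially large lists. We also leave open the critical point $(q,\eta)=(2,\sqrt2)$, the behavior as $\eta\to1$, and the exact logarithmic factors.

## References

[1] R. Arora and J. Upadhyay. On differentially private graph sparsification and applications. NeurIPS 2019.

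[2] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] A. Blum, K. Ligett and A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.

[5] I. Dinur and K. Nissim. Revealing information while preserving privacy. PODS 2003.

[6] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[7] C. Dwork, K. Talwar, A. Thakurta and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC 2014.

[8] M. Eliáš, M. Kapralov, J. Kulkarni and Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.

[9] M. Eliáš et al. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

[10] C. Fan, J. Liu, P. Peng, H. Xu and Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

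[11] M. Hardt and A. Roth. Beating randomized response on incoherent matrices. STOC 2012.

[12] M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. STOC 2013.

[13] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.

[14] C. Liu and B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[16] J. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.

[17] J. Upadhyay. The price of privacy for low-rank factorization. NeurIPS 2018.

---

# Supplementary Material

## A Notation and Preliminaries

Constants in $O(\cdot)$ are absolute unless they carry a subscript.

**Differential privacy.** We use the Laplace mechanism, adaptive composition, post-processing and group privacy [6]. Given a finite list $\mathcal C$ and a score of sensitivity one, the exponential mechanism [15] is $(\alpha_0,0)$-differentially private. With probability at least $1-n^{-2}$, its score exceeds the minimum by at most $(2/\alpha_0)\ln(n^2|\mathcal C|)$.

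**Matrix concentration** [16, Theorems 6.1.1 and 4.1.1]. Let $X_i$ be independent, centered, symmetric matrices of order at most $n$, with $\|\sum_i\mathsf EX_i^2\|\le v$.

- If $\|X_i\|\le R$, then $\mathsf E\|\sum_iX_i\|=O(\sqrt{v\ell}+R\ell)$.
- If each $X_i$ is a fixed matrix times a uniform sign, then $\Pr[\|\sum_iX_i\|\ge t]\le2ne^{-t^2/(2v)}$.

**Linear algebra** [3]. We use Cauchy interlacing, Weyl's inequalities, and the fact that taking the diagonal of a matrix does not increase its Schatten norms. For projections $P,\Pi$ of equal rank, $(I-P)\Pi$ and $P(I-\Pi)$ have the same singular values, and $\|P-\Pi\|=\|(I-P)\Pi\|$. Finally, for $a,b\ge0$ and $0<t<1$,

$$a^{1-t}b^t\le\varepsilon b+\varepsilon^{-t/(1-t)}a. \tag{2}$$

## B Proofs of the Upper Bounds

### B.1 Private Estimation on the Heavy Vertices

Call a seminorm $\|\cdot\|_*$ on weight vectors *admissible* for a set $\mathcal K$ if

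- $\|u\delta_e\|_*\le1$ for every pair $e$, and
- for all $x,x'\in\mathcal K$, some integer vector $z$ satisfies $|z|_1\le\lceil|x-x'|_1/u\rceil$ and $\|x-x'-uz\|_*\le1$.

The next routine iterates the sample-and-select method of Blum, Ligett and Roth [4], with a distance score as in the inverse sensitivity mechanism [2].

**Lemma 6** (REFINE). *Let $\mathcal K$ be a public, nonempty, compact set of $\ell_1$ diameter at most $n^2u$, with a public admissible seminorm. There is an $(\alpha/(9\ell),0)$-differentially private algorithm that outputs $\widehat w\in\mathcal K$. If $w\in\mathcal K$, then $\|\widehat w-w\|_*\le5\ell$ with probability at least $1-2\ell/n^2$.*

*Proof.* Put $\alpha_0=\alpha/(18\ell^2)$, so that $u=12\ell/\alpha_0$. Write $\mathcal K_j(f)=\{x\in\mathcal K:\|x-f\|_*\le j\}$, and start from any $f_0\in\mathcal K$.

In round $j=1,\dots,2\ell$, let $N=2^{2\ell-j+1}$. The candidates are the vectors $f=f_{j-1}+uz$, with $z$ integral and $|z|_1\le N$, for which $\mathcal K_j(f)\neq\emptyset$. This list is public, contains $f_{j-1}$, and has at most $n^{2N}$ members. The score of $f$ is the $\ell_1$ distance from $w$ to $\mathcal K_j(f)$, which has sensitivity one. Select $f_j$ by the exponential mechanism with parameter $\alpha_0$. At the end, output any point of $\mathcal K_{2\ell}(f_{2\ell})$. Privacy follows by composition.

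Suppose $w\in\mathcal K$ and every selection meets its accuracy guarantee. We claim that $f_j$ has score at most $2^{2\ell-j}u$. The diameter bound gives this for $j=0$.

For the inductive step, take $x\in\mathcal K_{j-1}(f_{j-1})$ with $|w-x|_1\le Nu$. Admissibility gives $z$ with $|z|_1\le N$ and $\|w-x-uz\|_*\le1$. Then $w\in\mathcal K_j(f_{j-1}+uz)$, so some candidate has score zero. The selected score is at most $(2/\alpha_0)(2N+2)\ln n\le Nu/2$, which proves the claim.

Hence some $x\in\mathcal K_{2\ell}(f_{2\ell})$ has $|w-x|_1\le u$, and therefore $\|w-x\|_*\le1$. It follows that $\|\widehat w-w\|_*\le4\ell+1$. $\square$

We verify admissibility by Maurey's sampling argument. Below, $|\Delta|$ is the entrywise absolute value.

**Lemma 7.** *For every real vector $\Delta$, there is a random integer vector $z$ with $|z|_1\le\lceil|\Delta|_1/u\rceil$ such that $Y=M(uz-\Delta)$ satisfies the following. For every symmetric $F$, with $R=2u\|F\|^2$,*

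$$\mathsf E\|YF\|_F^2\le2u\operatorname{tr}\big(FM(|\Delta|)F\big),\qquad \mathsf E\|FYF\|=O\Big(\sqrt{R\ell\,\|FM(|\Delta|)F\|}+R\ell\Big).$$

*Proof.* Let $z$ be a sum of $N=\lceil|\Delta|_1/u\rceil$ independent vectors. Each equals $\operatorname{sign}(\Delta_e)\delta_e$ with probability $|\Delta_e|/(Nu)$, and is zero otherwise. Then $\mathsf E[uz]=\Delta$.

By independence, $\mathsf E\|YF\|_F^2\le u\sum_e|\Delta_e|\,\|a_e\|^2\|Fa_e\|^2$. Since $\|a_e\|^2\le2$, this gives the first bound. The centered summands of $FYF$ have norm at most $2R$ and total variance at most $R\,FM(|\Delta|)F$. Matrix concentration gives the second bound. $\square$

The set built in Step 3 has $\ell_1$ diameter at most $n^2\nu\le n^2u$. For any two of its points, comparison with the complete graph gives

$$\|M(x)-M(x')\|\le\|M(|x-x'|)\|\le2\nu n\le n\sigma. \tag{3}$$

Step 4 follows the chain of halving ridge terms used in recursive sparsification [13].

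**Lemma 8.** *Every seminorm used in Step 4 is admissible. After that step, all $x,x'\in\mathcal K$ satisfy $M(x)+\sigma\preceq2(M(x')+\sigma)$ and*
$$\big\|\sqrt{M(x)+\tau}-\sqrt{M(x')+\tau}\big\|\le\ell\sqrt\sigma=\varepsilon\sqrt\tau .$$

*Proof.* Let $(I_s)$ be the statement that
$$M(x)+s\preceq\big(1+\sqrt{\sigma/s}\big)(M(x')+s)\quad\text{for all }x,x'\in\mathcal K.$$
It is preserved when $\mathcal K$ shrinks. By (3), it holds initially for all $s\ge4^\ell\sigma$.

Assume $(I_{2s})$ with $s\ge\sigma$. Then $M(x)+s\preceq4(M(x')+s)$ on $\mathcal K$. Pick $y\in\mathcal K$, let $F=(M(y)+s)^{-1/2}$, and define

$$\|x\|_*=\frac{\|FM(x)F\|}{C_1\sqrt{u\ell/s}}. \tag{4}$$

For $\Delta=x-x'$, we have $|\Delta|\le x+x'$, so $\|FM(|\Delta|)F\|\le8$. Also $\|F\|^2\le1/s$ and $s\ge u\ell$. By Lemma 7, some $z$ has $\|\Delta-uz\|_*\le1$ if $C_1\ge2$ is a large absolute constant. Since $\|FM(u\delta_e)F\|\le2u/s$, the seminorm is admissible.

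The new set is compact and contains the output of REFINE. Any two of its points are within $10\ell$ of each other, so
$$M(x)-M(x')\preceq10C_1\sqrt{u\ell^3/s}\,(M(y)+s)\preceq40C_1\sqrt{u\ell^3/s}\,(M(x')+s).$$
This gives $(I_s)$ with $C_0=1600C_1^2$. In particular, $(I_\sigma)$ holds at the end.

Now fix $x,x'$ in the final set, and let $D(s)=(M(x')+s)^{-1}-(M(x)+s)^{-1}$. For any real $s\ge\sigma$, rounding $s$ down to a value $2^i\sigma$ gives $(I_s)$ with $\sqrt{2\sigma/s}$ in place of $\sqrt{\sigma/s}$. Inverting this inequality in both directions gives $\|D(s)\|\le\sqrt{2\sigma}\,s^{-3/2}$ for $s\ge\sigma$. For all $s>0$, we also have $\|D(s)\|\le1/s$ and, by (3), $\|D(s)\|\le n\sigma/s^2$.

The difference of the square roots equals $\frac1\pi\int_0^\infty\sqrt s\,D(s+\tau)\,ds$. Splitting the integral at $\sigma$ and $n^2\sigma$ bounds its norm by
$$\frac1\pi\big(2\sqrt\sigma+2\sqrt{2\sigma}\ln n+2\sqrt\sigma\big)\le\ell\sqrt\sigma.\qquad\square$$

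Step 5 uses the seminorm

$$\|x\|_*=\frac1{C_2}\left(\frac{\|M(x)\|}{u\ell\sqrt n}+\frac{\|M(x)Q_0\|_F}{\sqrt{u\operatorname{tr}(Q_0B^2)}}+\frac{\|M(x)B^{-1}\|_F}{\sqrt{u|S|}}\right). \tag{5}$$

For differences $\Delta$ of points of $\mathcal K$, Lemma 8 gives $M(|\Delta|)\preceq4B^2$. Apply Lemma 7 with $F=I$, using (3), and with $F=Q_0$ and $F=B^{-1}$. Each of the three terms has expectation $O(1)$ at $uz-\Delta$. Each is at most $2$ at $u\delta_e$, because $B^2\succeq\tau\ge u$ and $Q_0\ne0$. So (5) is admissible for a large absolute constant $C_2$.

**Privacy.** Steps 2 and 3 cost $\alpha/3$ each. The $2\ell+1$ calls to REFINE cost at most $\alpha/3$ together. All other choices are made by fixed rules from earlier outputs. Thus Algorithm 1 is $(\alpha,0)$-differentially private.

**The good event.** With probability $1-O(\ell^2/n^2)\ge1-1/n$, every Laplace variable has magnitude at most $\nu$ and every call to REFINE succeeds. We assume this event from now on. Then $w\in\mathcal K$ throughout, and $E=M-M(\widehat w)$ satisfies

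$$\|E\|=O(\sigma\sqrt n),\qquad\|EQ_0\|_F^2=O\big(\sigma\operatorname{tr}(Q_0B^2)\big),\qquad\|EB^{-1}\|_F^2=O(\sigma|S|). \tag{6}$$

### B.2 The Corrected Subspace

**Lemma 9.** *Suppose $|S|>k$. Let $P$ be the output and $Q_S=I_S-P$. Then*
$$\lambda_i(Q_SMQ_S)\le(1+O(\varepsilon))(\lambda_{k+i}+\tau)\quad\text{for all }i\ge1,$$
$$\|PMQ_S\|_q\le O(\varepsilon)\big(\mathsf{OPT}+\tau k^{1/q}\big)+\|X\|_q,$$
*where $X=PEQ_S$ has rank at most $k$ and*
$$\|X\|=O(\tau\sqrt n),\qquad\|X\|_F^2=O\big(\tau|S|^{1-1/q}\,\mathsf{OPT}+\tau^2|S|\big). \tag{7}$$

*Proof.* The matrices $B$, $\widehat B$ and $\sqrt{M+\tau}$ are all at least $\sqrt\tau$, and by Lemma 8 they are within $\varepsilon\sqrt\tau$ of one another. Hence the square of each is at most $(1+\varepsilon)^2$ times the square of any other. With interlacing, this gives
$$\lambda_i(Q_0B^2)\le(1+\varepsilon)^2(\lambda_{k+i}+\tau). \tag{8}$$

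Let $Z=\widehat B^{-1}B$. Both $Z$ and $\widehat BB^{-1}$ are within $\varepsilon$ of the identity. Since $Q_S$ projects onto the range of $ZQ_0$, we can write $Q_S=ZQ_0H$, where $H=Z^{-1}Q_S$ has norm at most $1/(1-\varepsilon)$.

As $\widehat BZ=B$,
$$Q_SMQ_S\preceq(1+\varepsilon)^2Q_S\widehat B^2Q_S=(1+\varepsilon)^2H^\top Q_0B^2Q_0H.$$
Together with (8), this proves the first claim.

Next,
$$(M+\tau)Z=\widehat BB+EZ=ZB^2+(\widehat BB^{-1}-Z)B^2+EZ.$$
Multiply on the left by $P$ and on the right by $Q_0H$. We have $PZQ_0=0$, and $Q_0$ commutes with $B$. Therefore
$$PMQ_S=P(\widehat BB^{-1}-Z)B^2Q_0H+X.$$
The first term has rank at most $k$. By (8), its $i$-th singular value is at most $O(\varepsilon)(\lambda_{k+i}+\tau)$. This proves the second claim.

The bound on $\|X\|$ follows from (6). For the Frobenius norm, note that $Z-I=B^{-1}Z^\top(B-\widehat B)$. Hence
$$\|X\|_F\le2\|EZQ_0\|_F\le2\|EQ_0\|_F+3\varepsilon\sqrt\tau\,\|EB^{-1}\|_F.$$
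By (8) and Hölder's inequality, $\operatorname{tr}(Q_0B^2)=O(|S|^{1-1/q}\mathsf{OPT}+\tau|S|)$. Substituting (6) and using $\sigma\le\tau$ gives (7). $\square$

### B.3 The Light Vertices

Let $T=V\setminus S$. Since $\theta\ge2\nu$, the good event implies

$$d_v\ge\theta\ \text{ for } v\in S,\qquad d_v\le2\theta\ \text{ for } v\in T. \tag{9}$$

**Lemma 10.** *Let $S$ and $\theta$ satisfy (9). Let $P$ be a projection of rank at most $k$ supported on $S$, and put $Q=I-P$ and $Q_S=I_S-P$.*

1. *$\theta|S|^{1/q}\le3\theta k^{1/q}+6\,\mathsf{OPT}$.*
2. *$\|L_{TS}P\|_q\le2\theta\sqrt n$ for $q\ge2$, and $\|L_{TS}P\|_q\le(2\theta k^{1/q})^{1-q/2}(\mathsf{OPT}+4\theta k^{1/q})^{q/2}$ for $q\le2$.*
3. *If $\lambda_i(Q_SMQ_S)\le(1+O(\varepsilon))\lambda_{k+i}+\omega$ for all $i$, then*
$$\|QLQ\|_q\le(1+O(\varepsilon))\mathsf{OPT}+O\big(k^{1/q}(\omega/\varepsilon+\theta/\varepsilon^2)\big).$$

*Proof.* (1) We may assume $\theta>0$. Let $D=\operatorname{diag}(d_v)_{v\in S}$. The matrix $D^{-1/2}MD^{-1/2}$ has unit diagonal and spectrum in $[0,2]$, so at least a third of its eigenvalues are at least $1/2$. By the min-max principle, $M$, and hence $L$, has at least $|S|/3$ eigenvalues that are at least $\theta/2$. All but at most $k$ of them contribute to $\mathsf{OPT}$. Thus $\frac\theta2(|S|/3)^{1/q}\le\frac\theta2k^{1/q}+\mathsf{OPT}$.

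(2) Row $v$ of $L_{TS}$ has $\ell_1$ norm at most $d_v$, so $\|L_{TS}\|_F^2\le\sum_{v\in T}d_v^2$. This gives the bound for $q\ge2$. For $q\le2$, interlacing and $\|L_{TT}\|\le4\theta$ give
$$\sum_{v\in T}d_v^2\le(2\theta)^{2-q}\|L_{TT}\|_q^q\le(2\theta)^{2-q}\big(\mathsf{OPT}+4\theta k^{1/q}\big)^q.$$
Now use $\|L_{TS}P\|_q\le k^{1/q-1/2}\|L_{TS}\|_F$.

(3) Since $L\succeq0$, we have $L\preceq(1+\varepsilon)M\oplus(1+1/\varepsilon)L_{TT}$. So the eigenvalues $\mu_i=\lambda_i(QLQ)$ satisfy
$$\mu_i\le(1+O(\varepsilon))\lambda_{k+i}+\omega',\qquad\omega'=2\omega+8\theta/\varepsilon.$$
Let $j$ count the indices $i\ge1$ with $\lambda_{k+i}>\omega'/\varepsilon$. There are three ranges:

- for $i\le j$, we have $\mu_i\le(1+O(\varepsilon))\lambda_{k+i}$;
- for $j<i\le j+k$, we have $\mu_i=O(\omega'/\varepsilon)$;
- for $i>j+k$, interlacing gives $\mu_i\le\lambda_i$.

The first and third ranges together use each eigenvalue beyond the $k$-th once. The claim follows. $\square$

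### B.4 Finishing the Proof of Theorem 3, Part 2

The residual $QL$ consists of $QLQ$ and the two row blocks of $QLP$. Hence

$$\|QL\|_q\le\|QLQ\|_q+\|Q_SMP\|_q+\|L_{TS}P\|_q, \tag{10}$$

and for $q=2$ the squares of the three terms add up to $\|QL\|_F^2$.

If $|S|\le k$, we analyze $P=I_S$, since enlarging the range of $P$ cannot increase the residual. In that case $Q_S=0$, so the middle term vanishes and Lemma 10(3) applies with $\omega=0$. Otherwise it applies with $\omega=O(\tau)$, by Lemma 9. In both cases, the first term of (10) is at most $(1+O(\varepsilon))\mathsf{OPT}+O_\varepsilon(\theta k^{1/q})$.

**The case $q\le2$.** By (7),
$$\|X\|_q\le|S|^{1/q-1/2}\|X\|_F=O\Big(\sqrt{\tau|S|^{1/q}\mathsf{OPT}}+\tau|S|^{1/q}\Big)=O\big(\varepsilon\,\mathsf{OPT}+\tau|S|^{1/q}/\varepsilon\big).$$
Since $\tau=\varepsilon^2\theta$, Lemma 10(1) shows that the middle term of (10) is $O(\varepsilon\,\mathsf{OPT}+\theta k^{1/q})$.

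If $q<2$, then Lemma 10(2) and (2) bound the last term by $\varepsilon\,\mathsf{OPT}+O_{q,\varepsilon}(\theta k^{1/q})$. Therefore
$$\|QL\|_q\le(1+O(\varepsilon))\mathsf{OPT}+O_{q,\varepsilon}(\theta k^{1/q}).$$

If $q=2$, the last term is at most $\mathsf{OPT}+4\theta\sqrt k$. Adding squares gives
$$\|QL\|_F\le(\sqrt2+O(\varepsilon))\mathsf{OPT}+O_\varepsilon(\theta\sqrt k).$$

**The case $q\ge2$.** The last term of (10) is at most $2\theta\sqrt n$, and $k^{1/q}\le\sqrt n$. It remains to bound $\|X\|_q$. Its rank gives $\|X\|_q=O(\tau\sqrt n\,k^{1/q})$, which suffices when $k\le k_*$ or $q=\infty$.

Otherwise, use $\|X\|_q^q\le\|X\|^{q-2}\|X\|_F^2$ and (7) to get
$$\|X\|_q=O\big(\tau\sqrt n+\tau^{1-1/q}\,n^{1/2-1/q^2}\,\mathsf{OPT}^{1/q}\big).$$
We have $n^{1/2-1/q^2}=(\sqrt n\,k_*^{1/q})^{1-1/q}$. So (2) gives $\|X\|_q\le O(\varepsilon)\mathsf{OPT}+O_\varepsilon(\tau\sqrt n\,k_*^{1/q})$. Altogether,
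$$\|QL\|_q\le(1+O(\varepsilon))\mathsf{OPT}+O_\varepsilon\big(\theta\sqrt n\min\{k,k_*\}^{1/q}\big).$$

In each case, choose $\varepsilon$ so that the ratio is at most $\eta$. Since $\theta=O_\varepsilon(\ell^8/\alpha)$, part 2 follows. $\square$

### B.5 Proof of Theorem 5

For part 1, take $S=V$ and $\theta=0$. For part 2, run Step 2 with $\theta=\ell\nu\sqrt k/\varepsilon^2$. The case $|S|\le k$ is handled as in Appendix B.4, so assume $|S|>k$.

Form a symmetric matrix $\widehat M$ by adding independent $\mathrm{Lap}(6/\alpha)$ noise to the entries of $M$ on and above the diagonal. These entries have $\ell_1$ sensitivity at most $3$, so the total privacy cost is at most $\alpha$. Output the projection $P$ onto the top $k$ eigenvectors of $\widehat M$.

With probability $1-O(n^{-2})$, all noise magnitudes are at most $\nu$, so (9) holds. Given the magnitudes, the signs are independent and uniform. Matrix concentration then gives $\|\widehat M-M\|\le\zeta:=\ell\nu\sqrt{|S|}$ with probability $1-O(n^{-2})$.

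Since $Q_S\widehat MP=0$, we have $\|Q_SMP\|_q\le k^{1/q}\zeta$. Weyl's inequalities and interlacing give $\lambda_i(Q_SMQ_S)\le\lambda_{k+i}+2\zeta$. Part 1 now follows from Lemma 10(3) and (10).

For part 2, the conditions $q\le2$ and $|S|>k$, together with Lemma 10(1), imply
$$k^{1/q}\zeta\le\ell\nu\sqrt k\,|S|^{1/q}=\varepsilon^2\theta|S|^{1/q}=O(\varepsilon^2)\big(\mathsf{OPT}+\theta k^{1/q}\big).$$
So the three terms of (10) obey the same bounds as in the case $q\le2$ above, with the present value of $\theta$. $\square$

## C Proofs of the Lower Bounds

### C.1 Hidden Edges Cannot Be Listed

Let $g=\lfloor1/\alpha\rfloor\ge1/(2\alpha)$. Fix $m$ disjoint *blocks*, each consisting of $W$ vertex pairs, and fix the weights of all other pairs. For $x\in[W]^m$, the graph $\mathcal G_x$ gives weight $g$ to pair $x_i$ of block $i$, and weight zero to the rest of that block. Call these $m$ edges *hidden*, and let $L_x$ be the Laplacian. The next lemma is a standard consequence of group privacy, and a similar step appears in [14].

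**Lemma 11.** *Suppose an $(\alpha,\beta)$-differentially private algorithm always lists at most $tm$ pairs. For uniform $x$, the expected fraction of hidden edges in its list is at most $8t/W+15\beta/\alpha$.*

*Proof.* Let $\mathcal Y(x)$ be the list, and obtain $x'$ by resampling $x_i$. The two graphs are at most $2g$ unit changes apart, so
$$\Pr[x_i\in\mathcal Y(x)]\le e^2\Pr[x_i\in\mathcal Y(x')]+2ge^2\beta.$$
Now $x_i$ is independent of $x'$, and $x'$ is uniform. So the probability on the right is $\mathsf E|\mathcal Y(x)\cap\text{block } i|/W$. Average over $i$. $\square$

### C.2 Hub Graphs

Let $1\le h\le\min\{k,\sqrt n\}$ and $r=\lfloor n/(2W)\rfloor$. Take $h$ hubs and $r$ groups of $W$ leaves. Each hub has one hidden edge into each group, so $m=hr$. On further vertices, add $k-h$ disjoint *padding* edges of weight $gn$. Since $k\le n/4$, this uses at most $n$ vertices. The rest are isolated.

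Let $J\in\mathbb R^{n\times h}$ have the hub indicators as columns. Let $A_x\in\mathbb R^{n\times h}$ hold the leaf-to-hub weights. Let $\Pi$ be the rank-$k$ projection onto the span of the hub indicators and the vectors $b_e$ of the padding edges. Then
$$L_xJ=grJ-A_x,\qquad\Pi A_x=0,\qquad\|A_x\|_F=g\sqrt m.$$

**Lemma 12.** *Every $\mathcal G_x$ has $\mathsf{OPT}\le ghr^{1/q}$. If a rank-$k$ projection $P$ satisfies $\|(I-P)L_x\|\le2g\sqrt m$, then $\|P-\Pi\|\le3\sqrt{h/r}$.*

*Proof.* The compression $(I-\Pi)L_x(I-\Pi)$ is the diagonal matrix of leaf degrees. By interlacing, its Schatten norm is at least $\mathsf{OPT}$. The degrees in each group sum to $gh$, which gives the first claim.

The matrix $D=\Pi L_x\Pi$ has the same range as $\Pi$, and its nonzero eigenvalues are at least $gr$. Also $D=L_x\Pi+A_xJ^\top$. Therefore
$$\|P-\Pi\|=\|(I-P)DD^\dagger\|\le\frac{2g\sqrt m+g\sqrt m}{gr}.\qquad\square$$

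**Lemma 13.** *Fix $\gamma\in(0,1)$. Let $W=\lceil10^4/\gamma^3\rceil$ and $\beta\le\gamma\alpha/250$, and let $n$ be large in terms of $\gamma$. No $(\alpha,\beta)$-differentially private algorithm can, with probability at least $1/2$ on every $\mathcal G_x$, output a rank-$k$ projection $P$ with*
$$\|(I-P)L_x\|\le2g\sqrt m\qquad\text{and}\qquad\|(I-P)L_xJ\|_F\le(1-\gamma)g\sqrt m.$$

*Proof.* Suppose otherwise. From $P$, compute $\widehat A=gr(I-P)J$. List the leaf-hub pairs whose entry in $\widehat A$ is at least $\gamma g/4$. If there are more than $64m/\gamma^2$ of them, return the empty list instead.

We have
$$\widehat A-A_x=(I-P)L_xJ-(P-\Pi)A_x.$$
When the algorithm succeeds, Lemma 12 and $h/r=o(1)$ give $\|\widehat A-A_x\|_F\le(1-\gamma/2)g\sqrt m$. In particular $\|\widehat A\|_F\le2g\sqrt m$, so the list is not discarded.

If a fraction $f$ of the hidden edges is listed, the missed ones show that $(1-f)(1-\gamma/4)^2\le(1-\gamma/2)^2$. This forces $f\ge\gamma/4$. So the expected fraction is at least $\gamma/8$. But Lemma 11 bounds it by $512/(\gamma^2W)+15\beta/\alpha<\gamma/8$, a contradiction. $\square$

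### C.3 Proofs of Theorem 3, Part 1, and Theorem 4

**The case $q>2$.** Take $\gamma=1/2$. Since $J$ has $h$ orthonormal columns,
$$\|(I-P)L_xJ\|_F\le h^{1/2-1/q}\|(I-P)L_x\|_q.$$
If $\eta ghr^{1/q}+\xi\le\frac12g\sqrt r\,h^{1/q}$, an accurate algorithm would meet both conditions of Lemma 13. Hence there is an absolute constant $c_0>0$ such that, for every $\eta$ and every $1\le h\le\min\{k,\sqrt n\}$,

$$\eta\,h\,n^{1/q}+\alpha\xi\ge c_0\sqrt n\,h^{1/q}. \tag{11}$$

Choose $h=\min\{k,\lfloor c_1k_*\rfloor\}$ for a small constant $c_1=c_1(\eta)$. This is at least one for large $n$. Since $k_*^{1-1/q}=n^{1/2-1/q}$, the first term of (11) is at most half of the right side. Thus $\xi=\Omega_{q,\eta}(\Phi/\alpha)$.

**The case $q=2$ and $\eta<\sqrt2$.** Take $h=1$, so that $m=r$. Choose $\gamma\in(0,1)$ with $(\eta+\gamma)^2<1+(1-\gamma)^2$. Suppose that $\xi\le\gamma g\sqrt r$.

When the algorithm succeeds, Lemma 12 gives $\|(I-P)L_x\|_F\le(\eta+\gamma)g\sqrt r\le2g\sqrt m$, and then $\|P-\Pi\|=o(1)$. Let $o$ be the hub. Each of its $r$ neighbors $v$ has column $g(\delta_v-\delta_o)$ in $L_x$, which $I-\Pi$ maps to $g\delta_v$. So these columns contribute at least $(1-o(1))g^2r$ to the squared residual. For large $n$, it follows that
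$$\|(I-P)L_xJ\|_F^2\le\big((\eta+\gamma)^2-1+o(1)\big)g^2r\le(1-\gamma)^2g^2r.$$
This contradicts Lemma 13. Hence $\xi>\gamma g\sqrt r=\Omega_\eta(\sqrt n/\alpha)$.

**The remaining cases.** Here $q\le2$, and we show that $\xi=\Omega(k^{1/q}/\alpha)$ for every $\eta$. Assume $\beta\le\alpha/100$. Let $W=100$ and $m=\min\{k,\lfloor n/202\rfloor\}$. Take the blocks to be $m$ vertex-disjoint stars, and add $k-m$ fixed disjoint edges of weight $g$ on further vertices.

Each $\mathcal G_x$ is a matching of $k$ edges. So $L_x=2g\Pi_x$ for a rank-$k$ projection $\Pi_x$, and $\mathsf{OPT}=0$. When the algorithm succeeds,
$$\|\Pi_x-P\|_q\le2\|(I-P)\Pi_x\|_q\le\xi/g.$$

Let $y$ minimize $\|\Pi_y-P\|_q$, so that $\|\Pi_x-\Pi_y\|_q\le2\xi/g$. The difference $\Pi_x-\Pi_y$ is block diagonal, and each block with $x_i\ne y_i$ has spectral norm $\sqrt3/2$. If $\xi\le gm^{1/q}/8$, then $x$ and $y$ therefore differ in at most $m/2$ blocks.

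Listing the hidden edges of $\mathcal G_y$ would then recover an expected fraction of at least $1/4$. Lemma 11 allows at most $0.23$. Thus $\xi>gm^{1/q}/8$, and $m=\Omega(k)$. This completes the proof of Theorem 3. $\square$

**Proof of Theorem 4.** The lower bound is (11) with $q=\infty$ and $h=1$. For the upper bound, apply part 2 of Theorem 3 with $q=2$ and ratio $2$:
$$\|(I-P)L\|\le2\|L-L_k\|_F+O(\sqrt k\log^8n/\alpha)\le2\sqrt n\,\|L-L_k\|+O(\sqrt k\log^8n/\alpha).\qquad\square$$
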